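\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title{Tight bounds on sparse outer approximations of rotated polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dey, Iroume and Molinaro~\cite{dim} found a polytope in $[-1,1]^n$ that stays at distance $\Omega(\sqrt n)$ from its $k$-sparse closure under every rotation, provided $k\le n/200^3$. We determine the worst-case distance after the best rotation for every $k<n$. With $m=n-k$, it is
$$\Theta\left(\frac{m^{2/3}+m^2/n}{\sqrt n}\right).$$
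The upper bound is attained by an explicit rotation that does not depend on the polytope. The lower bound is attained by a single polytope with vertices in $\{-1,1\}^n$, even if exponentially many dense inequalities are added. We also show that for the polytope of~\cite{dim} the sharp thresholds are sparsity $n/2$ and $2^{n}$ dense inequalities, and that the worst-case gap along a random direction after the best rotation is $\Theta(m^3/n^{5/2})$.
\end{abstract}

\section{Introduction}

The papers~\cite{dmw,dim} studied how much is lost when a polytope is replaced by the intersection of its valid inequalities with at most $k$ non-zero coefficients. The question comes from integer programming, where solvers prefer sparse cutting-planes because they keep the linear programs cheap. Dey, Molinaro and Wang~\cite{dmw} showed that for polytopes in the cube the worst-case error has order $(n-k)/\sqrt n$.

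Sparsity depends on the coordinates, and a solver can afford some dense cuts. Dey, Iroume and Molinaro~\cite{dim} showed that neither freedom removes the error when $k/n$ is small. They gave a polytope whose error is $\Omega(\sqrt n)$ after any rotation if $k\le n/200^3$, and also, without rotation, after adding $\exp(n/600^2)$ dense cuts if $k\le n/100$. A second polytope has error $\Omega(\sqrt n)$ along a $1-4/n$ fraction of all directions if $k\le n/10$. We know of no later improvement of these results.

The rotation argument of~\cite{dim} replaces the sparse inequalities by a net and treats the net as a family of dense cuts, which forces $k/n$ to be small. It leaves the following questions open.
\begin{enumerate}
\item For a given $k$, how large can the error be after the best rotation? In particular, can rotating improve the worst-case order $(n-k)/\sqrt n$?
\item At which sparsity, and with how many dense cuts, does the polytope of~\cite{dim} stop being hard under every rotation?
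\item How large can the error along most directions be, if rotations and dense cuts are allowed together?
\end{enumerate}
We answer the first and third questions up to absolute constants for all $k$, and we find the sharp thresholds in the second.

Our approach relates the error to the $l_1$ distance from a normal vector to the vectors that are $k$-sparse in a given basis. Lower bounds for $k$-term approximation in an arbitrary orthonormal basis go back to Kashin~\cite{kashin}. See Kashin and Temlyakov~\cite{kt} for the $L_1$ norm, and Malykhin~\cite{mal} for random vectors with independent coordinates when $k/n$ is a small constant. Here we need sharp estimates for $k$ near $n/2$ and near $n$. Our combination of a random polytope, a volume estimate and a net of matrices follows Gluskin~\cite{gluskin}. The idea of using exponentially many facets, of which each dense cut can handle only a few, is from~\cite{dim}.

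Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:main} states the results. Sections~\ref{sec:lower}--\ref{sec:dir} each prove one theorem.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions}

Throughout, $1\le k\le n-1$ and $m=n-k$. We write $[n]=\{1,\dots,n\}$, $ax$ for the inner product, $\|\cdot\|$ for the $l_2$ norm, and $e_i$ for the standard basis vectors. The $l_p$ distance from a point $g$ to a set $\A$ is $d_p(g,\A)$. The support function of $P$ is $h_P(a)=\max_{x\in P}ax$. For compact convex sets $P\subseteq Q$ let
$$\gap(P,Q;\theta)=h_Q(\theta)-h_P(\theta),\qquad d(P,Q)=\max_{x\in Q}d_2(x,P)=\max_{\|\theta\|=1}\gap(P,Q;\theta).$$
The last equality is the standard dual formula for the Hausdorff distance.

If $\A$ is a union of linear subspaces, let $P[\A]=\{x: ax\le h_P(a)\ \forall a\in\A\}$. For an invertible matrix $A$, let $\Sigma_k(A)$ be the union of the $\binom nm$ subspaces spanned by $k$ rows of $A$. For the identity matrix, $P[\Sigma_k(A)]$ is the usual $k$-sparse closure $P^k$. In general we put
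$$P_A^k:=P[\Sigma_k(A)]=A^{-1}\big((AP)^k\big).$$
Thus $P^k_A$ is the sparse closure in the variables $Ax$, mapped back to the original space. For a rotation $R$ we have $d(P,P_R^k)=d(RP,(RP)^k)$. Changing the sign of a row does not change $\Sigma_k$, so every orthonormal basis can be used as the rows of a rotation.

For a set $\D$ of valid inequalities for $P$, let $P_A^{k,\D}$ be the set of points of $P_A^k$ that satisfy $\D$. Let $\Sigma_k(A,\D)$ be the union of $\Sigma_k(A)$ and the lines spanned by the normals of $\D$. Then
\begin{equation}\label{eq:contain}
P[\Sigma_k(A,\D)]\subseteq P_A^{k,\D}.
\end{equation}

The letter $G$ denotes a standard Gaussian vector in $\R^n$. We call $g\in\R^n$ \emph{typical} if it has no zero coordinate, $\|g\|\le2\sqrt n$ and $\|g\|_1\ge n/2$. By Gaussian concentration, $G$ is typical with probability at least $1-e^{-n/50}$ for large $n$. The Euclidean unit ball in $\R^q$ has volume $\omega_q\le(2\pi e/q)^{q/2}$. Finally, $\hat z\in\Z^n$ denotes $z$ rounded toward zero, so that
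\begin{equation}\label{eq:round}
\|\hat z\|_1\le\|z\|_1,\qquad \|z-\hat z\|^2\le\|z\|_1.
\end{equation}

\subsection{Polytopes with large facets}

For even $n$, the polytope used in~\cite{dim} for rotations and for dense cuts is the symmetrized half cube
$$\overline{\mathcal P_{n/2,n}}=\{x\in[-1,1]^n:\ gx\le n/2\ \ \forall g\in\{-1,1\}^n\}.$$
Its facets are large. The next lemma, proved in Appendix A, says that a large facet can only be approximated using a normal that is $l_1$-close to its own.

Call $v$ \emph{$g$-reduced} if $\|v\|_1=d_1(v,\R g)$. By linear programming duality, for such $v$ there is $w$ with
\begin{equation}\label{eq:dual}
\|w\|_\infty\le1,\qquad gw=0,\qquad vw=\|v\|_1.
\end{equation}

\begin{lemma}\label{lem:facet}
Let $P\subseteq\R^n$ be a polytope, $g,y\in\R^n$, $\sigma,\Delta>0$ and $0\le\epsilon\le\sigma\Delta/8$. Suppose that:
\begin{enumerate}
\item $g(x-y)\le\epsilon$ for all $x\in P$;
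\item for every $g$-reduced $v$ there is $x\in P$ with $|g(x-y)|\le\epsilon$ and $v(x-y)\ge\sigma\|v\|_1$.
\end{enumerate}
If $d_1(g,\Sigma_k(A,\D))\ge\Delta$, then $d(P,P_A^{k,\D})\ge\sigma\Delta/(8\|g\|)$.
\end{lemma}

\section{Main results}\label{sec:main}

Our first result (Section~\ref{sec:lower}) gives one integral polytope that is hard at every level of sparsity, with rotations and dense cuts allowed at the same time.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ such that for every sufficiently large $n$ some polytope $P$ with vertices in $\{-1,1\}^n$ has the following properties. For every $k\in[n-1]$ and every set $\D$ of at most $e^{cn}$ valid inequalities:
\begin{enumerate}
\item for every rotation $R$,
$$d(P,P_R^{k,\D})\ge c\,\frac{m^{2/3}+m^2/n}{\sqrt n};$$
\item if $m\ge\sqrt n$, then $d(P,P_A^{k,\D})\ge c\,m^2/n^{3/2}$ for every invertible matrix $A$.
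\end{enumerate}
\end{thm}

In particular, the error is $\Omega(\sqrt n)$ whenever $k/n$ is bounded away from $1$, under every invertible linear change of variables. The set $\D$ may include a linear programming relaxation. The term $m^2/n$ comes from a volume estimate, and the term $m^{2/3}$ from the Lov\'asz Local Lemma.

In Section~\ref{sec:upper} we give a matching upper bound.

\begin{thm}\label{thm:upper}
There is an absolute constant $C$ such that for all $n$ and $k\in[n-1]$ there is an explicit rotation $R$ for which every polytope $P\subseteq[-1,1]^n$ satisfies
$$d(P,P_R^k)\le C\,\frac{m^{2/3}+m^2/n}{\sqrt n}.$$
\end{thm}

So for large $n$,
$$\sup_{P\subseteq[-1,1]^n}\ \inf_R\ d\big(RP,(RP)^k\big)=
\begin{cases}\Theta(m^{2/3}/\sqrt n)&\text{if } m\le n^{3/4},\\ \Theta(m^2/n^{3/2})&\text{if } m\ge n^{3/4}.\end{cases}$$
This is of smaller order than the unrotated worst case $m/\sqrt n$ whenever $m\to\infty$ and $m=o(n)$. For $m\ge n^{3/4}$, general linear maps do no better than rotations. We do not determine the optimal order for general linear maps when $m$ is smaller.

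Section~\ref{sec:threshold} returns to the polytope of~\cite{dim}. There the sparsity bound for rotations is $n/200^3$, and the separate budget for dense cuts is $\exp(n/600^2)$. Both can be raised to their limits simultaneously.

\begin{thm}\label{thm:threshold}
Let $n\ge4$ be even and $P=\overline{\mathcal P_{n/2,n}}$.
\begin{enumerate}
\item For every $\delta\in(0,1/2)$ there is $c_\delta>0$ such that, if $n$ is sufficiently large in terms of $\delta$, then $d(P,P_R^{k,\D})\ge c_\delta\sqrt n$ for every rotation $R$, every $k\le(\frac12-\delta)n$ and every set $\D$ of at most $2^{(1-\delta)n}$ valid inequalities.
\item Some rotation $R$ satisfies $P_R^{n/2}=P$. Without rotation, $2^n$ dense inequalities and the $1$-sparse inequalities describe $P$ exactly.
\end{enumerate}
\end{thm}

The constant $\frac12$ comes from anticoncentration of sums of random signs. Finally, Section~\ref{sec:dir} treats random objective directions.

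\begin{thm}\label{thm:dir}
Let $\theta$ be uniformly distributed on the unit sphere. There are absolute constants $c,C>0$ such that the following hold for all sufficiently large $n$.
\begin{enumerate}
\item There is a polytope $P\subseteq[-1,1]^n$ such that for every $k\in[n-1]$, every invertible $A$ and every set $\D$ of at most $2^n$ valid inequalities,
$$\Pr\left(\gap(P,P_A^{k,\D};\theta)\ge c\,\frac{m^3}{n^{5/2}}\right)\ge1-2^{-m}-2e^{-n/50}.$$
\item For every polytope $P\subseteq[-1,1]^n$ and every $k\in[n-1]$, some rotation $R$ satisfies $\E\gap(P,P_R^k;\theta)\le Cm^3/n^{5/2}$.
\end{enumerate}
\end{thm}

The polytope in Part 1 approximates a convex body whose support function is strongly curved, and we do not claim that it is integral. We have not optimized constants, and we do not recover the explicit factors $\frac16$ and $\frac1{20}$ obtained in~\cite{dim} for the narrower settings considered there.

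\section{A polytope that is hard under every rotation}\label{sec:lower}

To prove Theorem~\ref{thm:lower}, we first bound the $l_1$ distance from a Gaussian vector to $\Sigma_k$. We then use many Gaussian vectors as the constraints of an integer program. Fix $\kappa=10^{-5}$.

\subsection{Distance to sparse vectors}

\begin{lemma}\label{lem:volume}
If $E\subseteq\R^n$ is a subspace of codimension $q\ge1$ and $L>0$, then $\Pr(d_1(G,E)\le L)\le(4L/q)^q$.
\end{lemma}

\begin{proof}
Let $Z$ be the orthogonal projection of the $l_1$ unit ball onto $E^\perp$. Its polar in $E^\perp$ is $E^\perp\cap[-1,1]^n$, which has volume at least $2^q$ by Vaaler's theorem~\cite{vaaler}. Santal\'o's inequality $\mathrm{vol}(Z)\,\mathrm{vol}(Z^\circ)\le\omega_q^2$ (see~\cite{pisier}) gives $\mathrm{vol}(Z)\le(\pi e/q)^q$. The event says that the projection of $G$ lies in $LZ$. This projection has density at most $(2\pi)^{-q/2}$, and $\pi e/\sqrt{2\pi}<4$.
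\end{proof}

We use the Local Lemma in the following form.

\begin{thm}[\cite{as}, Lemma 5.1.1]\label{thm:lll}
Let $s_1,\dots,s_n$ be independent random variables. Consider finitely many events $B_\alpha$, each determined by the variables indexed by a non-empty set $I_\alpha$. If $\sum_{\alpha:\,i\in I_\alpha}2^{|I_\alpha|}\Pr(B_\alpha)\le p\le\frac12$ for every $i$, then with probability at least $(1-p)^n$ no $B_\alpha$ occurs.
\end{thm}

This is the general Local Lemma with weights $x_\alpha=2^{|I_\alpha|}\Pr(B_\alpha)$, since $\prod_{\alpha:\,i\in I_\alpha}(1-x_\alpha)\ge1-p\ge\frac12$ for every $i$.

\begin{lemma}\label{lem:twothirds}
There is an absolute constant $c_1>0$ such that for every rotation $R$ and every $k\in[n-1]$,
$$\Pr\big(d_1(G,\Sigma_k(R))\ge c_1m^{2/3}\big)\ge e^{-\kappa n}.$$
\end{lemma}

\begin{proof}
Let $u_1,\dots,u_n$ be the rows of $R$. The variables $s_i=u_iG$ are independent standard Gaussians. Put $\rho=\kappa/8$ and let $B_i$ be the event $|s_i|<\rho$, so that $\Pr(B_i)\le\rho$.

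Every $a\in\Sigma_k(R)$ is orthogonal to some $u_i$, and then $\|G-a\|_1\ge|s_i|$. So the distance is at least $\rho$ with probability at least $(1-\rho)^n\ge e^{-\kappa n}$. After decreasing $c_1$, this handles all $m$ below any fixed constant.

Fix $c_0>0$ with $4096e\,c_0^3/\rho^2\le\kappa/8$, and set
$$L=c_0m^{2/3},\qquad \beta=\left\lfloor\frac m{2L}\right\rfloor,\qquad\tau=\frac\rho{4L}.$$
Since $\beta$ has order $m^{1/3}$, we may assume that $m$ is large enough for
\begin{equation}\label{eq:large}
L\ge1,\qquad\beta\ge\frac m{4L},\qquad\frac{4L}{\rho^2}\le\frac m2,\qquad2L\tau^{-4}\le2^\beta.
\end{equation}

Let $N_i=\{j:|u_{ij}|\ge\tau\}$, and form a graph on $[n]$ by making each $N_i$ a clique. The rows and columns of $R$ are unit vectors. Hence $|N_i|\le\tau^{-2}$, and every closed neighborhood in the graph has at most $\tau^{-4}$ vertices.

A \emph{cluster} is a non-zero $f\in\Z^n$ with $\|f\|_1\le L$ whose support induces a connected subgraph. Put $S(f)=\{i:|u_if|\ge\rho/4\}$. For every cluster $f$ and every $I\subseteq S(f)$ with $|I|=\beta\|f\|_1$, define the event
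$$B_{f,I}:\qquad d_1\big(G,\spn\{u_i:i\notin I\}\big)\le L.$$
It is determined by $(s_i)_{i\in I}$.

\begin{claim}
If none of the events $B_i$ and $B_{f,I}$ occurs, then $d_1(G,\Sigma_k(R))>L$.
\end{claim}

\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}
Otherwise there are $z$ with $\|z\|_1\le L$ and $J\subseteq[n]$ with $|J|=m$ such that $u_iz=s_i$ for all $i\in J$. By \eqref{eq:round}, at most $4L/\rho^2\le m/2$ indices satisfy $|u_i(z-\hat z)|>\rho/2$. So at least $m/2$ indices $i\in J$ satisfy $|u_i\hat z|\ge\rho/2$.

Split $\hat z$ into clusters $f^1,\dots,f^r$ along the connected components of its support. The clique $N_i$ meets at most one component, and the components it misses together contribute at most $\tau L=\rho/4$ to $|u_i\hat z|$. So each of the indices above lies in some $S(f^t)$, and
$$\sum_t|J\cap S(f^t)|\ge\frac m2\ge\beta\sum_t\|f^t\|_1.$$
Thus for some $t$ there is $I\subseteq J\cap S(f^t)$ with $|I|=\beta\|f^t\|_1$. The vector $z$ shows that $B_{f^t,I}$ occurs, a contradiction.
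\end{proof}

It remains to check the hypothesis of Theorem~\ref{thm:lll}. Fix $i$, and consider clusters $f$ with $\|f\|_1=\ell$ and $i\in S(f)$. The support of $f$ meets $N_i$, since otherwise $|u_if|<\tau L=\rho/4$. So $f$ is a sum of $\ell$ signed unit vectors, where the first index lies in $N_i$ and each later index equals or is adjacent to an earlier one. There are therefore at most $(2L\tau^{-4})^\ell\le2^{\beta\ell}$ such clusters.

By Parseval's identity $|S(f)|\le16\ell^2/\rho^2$, so each cluster has at most $(16e\ell/(\rho^2\beta))^{\beta\ell}$ sets $I$. Lemma~\ref{lem:volume} now gives
$$\sum_{(f,I):\,i\in I}2^{|I|}\Pr(B_{f,I})
\le\sum_{\ell\ge1}\left(2\cdot\frac{16e\ell}{\rho^2\beta}\cdot2\cdot\frac{4L}{\beta\ell}\right)^{\beta\ell}
=\sum_{\ell\ge1}\left(\frac{256eL}{\rho^2\beta^2}\right)^{\beta\ell}\le\frac\kappa4,$$
because $L/\beta^2\le16L^3/m^2=16c_0^3$ by \eqref{eq:large}. Also $2\Pr(B_i)\le\kappa/4$. Hence no event occurs with probability at least $(1-\kappa/2)^n\ge e^{-\kappa n}$.
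\end{proof}

\subsection{The construction}

Fix $\alpha\in(0,\frac12)$ with $(e/\alpha)^\alpha\le e^\kappa$, and define the absolute constants
$$c_2=\min\left\{\frac{c_1}2,\frac{\alpha^2}{400}\right\},\qquad\epsilon=\frac{c_2}{80},\qquad b=\frac\epsilon3,\qquad T=4\left\lceil\frac1b\right\rceil.$$
Call the interval $[tb,(t+1)b)$ \emph{bin $t$}. Let $N=\lceil e^{3\kappa n}\rceil$, and let $g^1,\dots,g^N$ be independent copies of $G$.

\begin{claim}\label{cl:sample}
With probability $1-o(1)$ all of the following hold.
\begin{enumerate}
\item[(a)] Every $g^j$ is typical, and $|g^l\sgn(g^j)|\le n/8$ for $l\ne j$.
\item[(b)] For every $j$ there is $t$ such that bins $t$ and $t+2$ each contain at least $n/(10T)$ of the numbers $|g^j_1|,\dots,|g^j_n|$.
\item[(c)] For every $k$ and every rotation $R$, more than $e^{\kappa n}$ indices $j$ satisfy $d_1(g^j,\Sigma_k(R))\ge c_2m^{2/3}$.
\item[(d)] For every $k$ and every invertible $A$, more than $e^{\kappa n}$ indices $j$ satisfy $d_1(g^j,\Sigma_k(A))\ge c_2m^2/n$.
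\end{enumerate}
\end{claim}

\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}
Property (a) fails with probability at most $Ne^{-n/50}+2N^2e^{-n/128}=o(1)$.

For (b), pair bin $t$ with bin $t+2$ for all $0\le t<T$ with $t\equiv0,1\pmod4$. If (b) fails for $j$, we can choose one bin from each pair so that the chosen bins contain fewer than $n/20$ of the numbers. The density of $|G_1|$ is decreasing, so each fixed choice of bins has probability mass at least $\frac12\Pr(2b\le|G_1|<4)\ge\frac13$. By Hoeffding's inequality, (b) fails with probability at most $N2^{T/2}e^{-n/10}=o(1)$.

For (c) and (d), take an $n^{-4}$-net of the rotations in the operator norm, of size at most $(3n^4)^{n^2}$. If $g$ is typical, an $l_1$-nearest point $a$ to $g$ in a subspace has $\|a\|\le2\|g\|_1\le4n$. So moving a rotation by $n^{-4}$ changes the $l_1$ distance from $g$ to the span of any given set of its rows by at most $\sqrt n\cdot n^{-4}\cdot4n=4n^{-5/2}$.

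Fix $k$ and a rotation in the net. By Lemma~\ref{lem:twothirds} and Chernoff's bound, at least $e^{2\kappa n}/2$ of the $g^j$ have distance at least $c_1m^{2/3}$, except with probability $\exp(-e^{2\kappa n}/8)$. A union bound and the previous paragraph give (c).

For (d), first let $m\le\alpha n$, and put $p=\frac14\binom nm^{-1}\ge e^{-\kappa n}/4$. Let $E$ be spanned by the first $k$ rows of a rotation in the net. By Lemma~\ref{lem:volume},
$$\Pr\left(d_1(G,E)\le\frac{m^2}{50n}\right)\le\left(\frac{0.08\,m}n\right)^m\le p.$$
So fewer than $2Np$ of the $g^j$ are this close to $E$, except with probability $\exp(-Np/3)\le\exp(-e^{2\kappa n}/12)$. After a union bound, \emph{every} $k$-dimensional subspace is within $m^2/(100n)$ of fewer than $2Np$ of the $g^j$. Summing over the $\binom nm$ subspaces in $\Sigma_k(A)$ excludes fewer than $N/2$ indices. If $m>\alpha n$, use $\Sigma_k(A)\subseteq\Sigma_{n-\lfloor\alpha n\rfloor}(A)$ and $\lfloor\alpha n\rfloor^2/(100n)\ge c_2n$.
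\end{proof}

Fix vectors satisfying (a)--(d), and define the integer hull
$$P=\mathrm{conv}\left\{x\in\{-1,1\}^n:\ g^jx\le\tfrac12\|g^j\|_1+\epsilon\ \ \forall j\in[N]\right\}.$$

\begin{claim}\label{cl:hull}
For every $j$, conditions 1 and 2 of Lemma~\ref{lem:facet} hold with $g=g^j$, $y=\frac12\sgn(g)$ and $\sigma=\frac1{10}$.
\end{claim}

\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}
Condition 1 is the $j$th constraint. For condition 2, let $v$ be $g$-reduced and take $w$ from \eqref{eq:dual}. Let $X\in\{-1,1\}^n$ have independent coordinates and mean $y+w/4\in[-\frac34,\frac34]^n$. We consider four events.
\begin{itemize}
\item $v(X-y)\ge\|v\|_1/8$. The left side has mean $\|v\|_1/4$ and is at most $\frac32\|v\|_1$, so this holds with probability at least $1/11$.
\item $|g(X-y)|\le10\sqrt n$. By Chebyshev's inequality this fails with probability at most $1/25$.
\item $g^lX\le\frac12\|g^l\|_1-n/32$ for all $l\ne j$. By (a), $\E g^lX\le n/16+\frac14\|g^l\|_1\le\frac12\|g^l\|_1-n/16$. By Hoeffding's inequality the event fails with probability at most $Ne^{-n/8192}=o(1)$.
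\item In each of the two bins from (b), each sign of $g_iX_i$ occurs for at least $n/(100T)$ indices $i$. Each sign has probability at least $1/8$, so this fails with probability $o(1)$.
\end{itemize}
Fix an outcome $X$ for which all four events hold. If $|g(X-y)|\le\epsilon$, take $x=X$.

Suppose that $g(X-y)>\epsilon$. Flip a coordinate with $g_iX_i>0$ in bin $t+2$ and a coordinate with $g_iX_i<0$ in bin $t$. This decreases $gX$ by an amount in $(2b,6b)=(2\epsilon/3,2\epsilon)$. After $O(\sqrt n)$ such steps on distinct coordinates we reach a point $x$ with $|g(x-y)|\le\epsilon$.

Both pools of available coordinates have size $\Omega(n)$, and we use those with the smallest $|v_i|$. Then $|v(x-X)|=O(n^{-1/2})\|v\|_1$. Also $|g^l(x-X)|\le\|g^l\|\,\|x-X\|=O(n^{3/4})$ for every $l$. So for large $n$ we have $x\in P$ and $v(x-y)\ge\|v\|_1/10$. The case $g(X-y)<-\epsilon$ is the same with the signs reversed.
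\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A line through the origin is within $l_1$ distance $n/8$ of at most one $g^j$. Indeed, otherwise there are $j\ne l$ and $|\lambda|\le1$ with $\|g^j-\lambda g^l\|_1\le n/4$, whereas (a) gives $\sgn(g^j)(g^j-\lambda g^l)\ge3n/8$.

In Part 1 let $A=R$ and $\Delta=c_2\max\{m^{2/3},m^2/n\}$. In Part 2 let $\Delta=c_2m^2/n$. In both cases $80\epsilon=c_2\le\Delta\le n/8$. If $|\D|\le e^{\kappa n}$, then (c), (d) and the previous paragraph give an index $j$ with $d_1(g^j,\Sigma_k(A,\D))\ge\Delta$. By Claim~\ref{cl:hull} and Lemma~\ref{lem:facet}, $d(P,P_A^{k,\D})\ge\Delta/(160\sqrt n)$. The theorem follows with $c=\min\{\kappa,c_2/320\}$.
\end{proof}

\section{A rotation that is good for every polytope}\label{sec:upper}

This section proves Theorem~\ref{thm:upper}. In the standard basis, a vector is made $k$-sparse by moving $m$ of its coordinates to zero. We construct a basis in which it is enough to move $m$ coordinates to any common value and then adjust one further coordinate.

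If $m>n/8$, the identity works, because $d(P,P^k)\le2\sqrt n$. So let $m\le n/8$ and put
$$q=\min\{\lceil2m^{4/3}\rceil,\ \lfloor n/2\rfloor-1\}.$$
Then $q\ge2m$ and $q+1\le k$. Choose $\lfloor n/(q+1)\rfloor\ge n/(3q)$ disjoint blocks of $q+1$ coordinates. In a block with coordinates labeled $0,1,\dots,q$, let $\mathbf 1=e_1+\dots+e_q$ and
$$u_0=\frac{\mathbf 1}{\sqrt q},\qquad u_i=e_i-\frac{\mathbf 1}q+\frac{e_0}{\sqrt q}\quad(i\in[q]).$$
These vectors are orthonormal. The rows of $R$ are these vectors for all blocks, together with the unit vectors of the remaining coordinates.

\begin{claim}\label{cl:approx}
Every unit vector $\theta$ satisfies $d_1(\theta,\Sigma_k(R))\le\sqrt{3/n}\,(6\sqrt q+16m^2/q)$.
\end{claim}

\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}
Pick a block on which $\theta$ has norm $\nu\le\sqrt{3q/n}$. At least $q/2$ of its coordinates $\theta_1,\dots,\theta_q$ lie in $[-2\nu/\sqrt q,\,2\nu/\sqrt q]$. Sort them and form $\lfloor q/(2m)\rfloor\ge q/(4m)$ consecutive groups of size $m$. Some group $J$ lies in an interval of length at most $16m\nu/q^{3/2}$. Let $t$ be one of its values.

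Define $a$ by changing $\theta$ as follows. Set $a_i=t$ for $i\in J$, and then set $a_0=\sqrt q\,(\bar a-t)$, where $\bar a=(a_1+\dots+a_q)/q$. For $i\in J$ we get $u_ia=t-\bar a+a_0/\sqrt q=0$, so $a\in\Sigma_k(R)$. Since $|t|\le2\nu/\sqrt q$ and $|\bar a|\le3\nu/\sqrt q$, we have $|a_0-\theta_0|\le6\nu$. Therefore $\|\theta-a\|_1\le\nu(6+16m^2/q^{3/2})$.
\end{proof}

Each $e_i$ is a combination of at most $q+1\le k$ rows of $R$. Hence $Q:=P_R^k\subseteq[-1,1]^n$, and both $h_P$ and $h_Q$ are $1$-Lipschitz for the $l_1$ norm. They agree on $\Sigma_k(R)$, so
$$\gap(P,Q;\theta)\le2\,d_1(\theta,\Sigma_k(R)).$$
Finally, $\sqrt q\le\sqrt3\,m^{2/3}$ and $m^2/q\le m^{2/3}+4m^2/n$. Claim~\ref{cl:approx} now gives Theorem~\ref{thm:upper}.

\section{Sharp thresholds for the symmetrized half cube}\label{sec:threshold}

We prove Theorem~\ref{thm:threshold}, starting with Part 2. Use the orthonormal basis $(e_{2i-1}\pm e_{2i})/\sqrt2$, $i\in[n/2]$. Every sign vector is a combination of exactly $n/2$ of these vectors, and every $e_i$ is a combination of two. So all the defining inequalities of $P$ are $n/2$-sparse in this basis. The statement about $2^n$ dense inequalities is the definition of $P$.

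For Part 1, let $u_1,\dots,u_n$ be the rows of $R$ and let $X$ be uniform in $\{-1,1\}^n$. We use a standard consequence of the bounded differences inequality~\cite{mcd}: if $U,V\subseteq\{-1,1\}^n$ are at Hamming distance at least $t$, then
\begin{equation}\label{eq:iso}
\Pr(X\in U)\Pr(X\in V)\le e^{-t^2/n}.
\end{equation}
Put $\rho=1/6$ and $r=\rho\sqrt{\delta/8}$.

\begin{claim}\label{cl:shift}
For every $z\in\R^n$, $\ \Pr\big(d_2(X-z,\Sigma_k(R))\le r\sqrt n\big)\le\frac2\delta e^{-r^4n/16}$.
\end{claim}

\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}
For a unit vector $u$ and any $t\in\R$ we have $\Pr(|uX-t|\le\rho)\le\frac12$. If some $|u_j|>\rho$, this follows by conditioning on all signs other than $X_j$. Otherwise $\sum_j|u_j|^3\le\rho$, and by the Berry--Esseen theorem (with constant $1$, see~\cite{beek}) the distribution function of $uX$ is within $\rho$ of the standard Gaussian one. The probability is then at most $2\rho/\sqrt{2\pi}+2\rho<\frac12$.

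Let $V$ be the set of sign vectors $x$ for which at most $(1+\delta)n/2$ indices satisfy $|u_i(x-z)|\le\rho$. By Markov's inequality, $\Pr(X\in V)\ge\delta/2$. For $x\in V$, at least $k+\delta n/2$ indices satisfy $|u_i(x-z)|>\rho$, so
$$d_2(x-z,\Sigma_k(R))\ge\rho\sqrt{\delta n/2}=2r\sqrt n.$$
Thus the set $U$ of sign vectors in the event of the claim is at Euclidean distance at least $r\sqrt n$ from $V$. Their Hamming distance is at least $r^2n/4$, and \eqref{eq:iso} applies.
\end{proof}

Choose $\eta\in(0,r^2]$, depending only on $\delta$, with $(3e/\eta)^\eta\le\min\{e^{r^4/32},2^{\delta/2}\}$.

If $d_1(X,\Sigma_k(R))\le\eta n$, then by \eqref{eq:round} there is an integer vector $z$ with $\|z\|_1\le\eta n$ and $d_2(X-z,\Sigma_k(R))\le r\sqrt n$. There are at most $\binom{2n+\lfloor\eta n\rfloor}{\lfloor\eta n\rfloor}\le(3e/\eta)^{\eta n}$ integer vectors of such norm. By Claim~\ref{cl:shift}, this event has probability at most $\frac2\delta e^{-r^4n/32}=o(1)$.

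Now let $a$ be a normal from $\D$, and set $\sgn(0)=1$. If $d_1(X,\R a)\le\eta n$, then $X$ differs from $\sgn(a)$ or from $-\sgn(a)$ in at most $\eta n$ coordinates. This has probability at most $2(e/\eta)^{\eta n}2^{-n}$. Summing over $\D$ gives at most $2\cdot2^{-\delta n/2}=o(1)$.

So for large $n$ some sign vector $g$ has $d_1(g,\Sigma_k(R,\D))\ge\eta n$. We apply Lemma~\ref{lem:facet} with $y=g/2$, $\sigma=\frac12$ and $\epsilon=0$. Condition 1 is a defining inequality of $P$. For condition 2, take $x=(g+w)/2$ with $w$ from \eqref{eq:dual}. Then $0\le g_ix_i\le1$ for all $i$ and $\|x\|_1=gx=n/2$, so $x\in P$. The lemma gives $d(P,P_R^{k,\D})\ge\eta\sqrt n/16$, which proves Theorem~\ref{thm:threshold}.

\section{Tight bounds along most directions}\label{sec:dir}

It remains to prove Theorem~\ref{thm:dir}. In this section $\delta=m/n$.

\subsection{Lower bound}

The role of the $l_1$ distance is now played by the weighted quantity
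$$\Phi_g(z)=\sum_{i=1}^n\frac{\min\{z_i^2,1\}}{(1+|g_i|)^3}.$$
We need Ball's bound on sections of the cube. It is stated in~\cite{ball} for linear subspaces, and the affine case follows from the Brunn--Minkowski inequality.

\begin{thm}[\cite{ball}]\label{thm:ball}
Every section of $[-\frac12,\frac12]^n$ by an affine subspace of codimension $q$ has $(n-q)$-dimensional volume at most $2^{q/2}$.
\end{thm}

\begin{lemma}\label{lem:weighted}
There is an absolute constant $\xi>0$ such that for every subspace $E$ of codimension $m\in[n-1]$,
$$\Pr\big(G\text{ is typical and }\Phi_G(a-G)\le\xi\delta^3n\text{ for some }a\in E\big)\le(\delta/6)^m.$$
\end{lemma}

\begin{proof}
Suppose the event occurs, and let $z=a-G$. By H\"older's inequality, for small $\xi$ the number of indices with $|z_i|>1$ is at most
$$\Phi_G(z)^{2/5}\Big(\sum_i(1+|G_i|)^2\Big)^{3/5}\le(\xi\delta^3n)^{2/5}(9n)^{3/5}\le\tfrac12\delta^{6/5}n.$$
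So these indices lie in a set $J$ of size $s=\lfloor\delta^{6/5}n/2\rfloor\le m/2$. We fix $J$ and take a union bound at the end. Let $q=m-s$, and let $W$ be a $q\times n$ matrix whose rows are orthonormal and orthogonal to $E$ and to all $e_i$ with $i\in J$.

We can write $G_i=S_iV_i$, where $S_i$ is the length of a standard Gaussian vector in $\R^3$, $V_i$ is uniform in $[-1,1]$, and all these variables are independent. Here $\E S_i^{-2}=1$ and $\E(1+S_i)^3<22$. Let $S=\mathrm{diag}(S_i)$ and $M=\mathrm{diag}((1+S_i)^3)$. For a positive diagonal matrix $\Lambda$, the Cauchy--Binet formula gives
\begin{equation}\label{eq:cb}
F(\Lambda):=\det(W\Lambda W^T)=\sum_{|I|=q}\det(W_I)^2\prod_{i\in I}\Lambda_{ii},\qquad\sum_{|I|=q}\det(W_I)^2=1,
\end{equation}
where $W_I$ consists of the columns indexed by $I$.

Since $|G_i|\le S_i$ and $|z_i|\le1$ outside $J$, the vector $WSV=-Wz$ lies in the image of the unit ball under $\sqrt{\xi\delta^3n}\,WM^{1/2}$. This ellipsoid depends only on $S$ and has volume $(\xi\delta^3n)^{q/2}\omega_qF(M)^{1/2}$.

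By Theorem~\ref{thm:ball}, every $q$-dimensional orthogonal projection of $V$ has density at most $2^{-q/2}\le1$. So, given $S$, the density of $WSV$ is at most $F(S^2)^{-1/2}$. This is at most $F(S^{-2})^{1/2}$ by \eqref{eq:cb} and the Cauchy--Schwarz inequality. Also by \eqref{eq:cb}, $\E F(M)\le22^q$ and $\E F(S^{-2})=1$. Another use of Cauchy--Schwarz bounds the probability for our fixed $J$ by
$$(22\,\xi\delta^3n)^{q/2}\omega_q\le(800\,\xi\delta^2)^{q/2}\le(800\,\xi)^{m/4}\delta^{m-s},$$
where we used $q\ge m/2$ and $800\xi\le1$.

The function $t\mapsto(en/(\delta t))^t$ is increasing on $(0,n/\delta]$, and $s\le\delta^{1/5}m$. Hence
$$\binom ns\delta^{-s}\le\big(e\delta^{-11/5}\big)^{\delta^{1/5}m}\le e^{6m}.$$
The total probability is at most $(e^6(800\xi)^{1/4}\delta)^m$, which is at most $(\delta/6)^m$ for small $\xi$.
\end{proof}

Let $\mu(a)=\|a\|_1/n$ and consider the norm
$$H(a)=\frac12\sum_{i=1}^n\sqrt{a_i^2+\mu(a)^2}.$$
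Since $\frac12\|a\|_1\le H(a)\le\|a\|_1$, it is the support function of a convex body $K\subseteq[-1,1]^n$ with the origin in its interior. Let $P$ be any polytope with $(1-n^{-4})K\subseteq P\subseteq K$.

\begin{claim}\label{cl:curved}
For every typical $g$ there is $x\in\R^n$ such that $gx=H(g)$, and $H(a)-ax\ge\Phi_g(a-g)/192$ whenever $\|a\|_1=\|g\|_1$.
\end{claim}

\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}
Let $\mu=\mu(g)\in[\frac12,2]$ and $\gamma_i=\sqrt{g_i^2+\mu^2}$, and define
$$x_i=\frac12\Big(\frac{g_i}{\gamma_i}+\frac{\sgn(g_i)}n\sum_j\frac\mu{\gamma_j}\Big).$$
If $\mu(a)=\mu$, then $ax\le\frac12\sum_i(a_ig_i+\mu^2)/\gamma_i$, with equality for $a=g$. In particular $gx=H(g)$.

Put $z=a-g$ and $\alpha_i=\sqrt{a_i^2+\mu^2}$. The identity $\alpha_i^2\gamma_i^2-(a_ig_i+\mu^2)^2=\mu^2z_i^2$ gives
$$H(a)-ax\ge\sum_i\frac{\alpha_i\gamma_i-(a_ig_i+\mu^2)}{2\gamma_i}\ge\sum_i\frac{\mu^2z_i^2}{4\alpha_i\gamma_i^2}.$$
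Now use $\mu\ge\frac12$, $\gamma_i\le2(1+|g_i|)$ and $\alpha_i\le\gamma_i+|z_i|\le3(1+|g_i|)\max\{1,|z_i|\}$.
\end{proof}

Apply Lemma~\ref{lem:weighted} to the $\binom nm\le(e/\delta)^m$ subspaces in $\Sigma_k(A)$, and to the lines from $\D$, which have codimension $n-1\ge m$. Except with probability
$$(e/6)^m+2^n6^{-(n-1)}+e^{-n/50}\le2^{-m}+2e^{-n/50},$$
the vector $G$ is typical and $\Phi_G(a-G)>\xi\delta^3n$ for all $a\in\Sigma_k(A,\D)$.

For such an outcome take $x$ from Claim~\ref{cl:curved}, and let $\eta=\xi\delta^3/384$. If $a\in\Sigma_k(A,\D)$ and $\|a\|_1=\|G\|_1$, then $H(a)\le2n$, and so $ax\le(1-\eta)H(a)$. By homogeneity this holds on all of $\Sigma_k(A,\D)$. Since $h_P\ge(1-n^{-4})H$, inclusion \eqref{eq:contain} shows that $(1-n^{-4})(1+\eta)x\in P_A^{k,\D}$. For large $n$ we have $\eta\ge4n^{-4}$, and therefore
$$\gap\left(P,P_A^{k,\D};\frac G{\|G\|}\right)\ge\frac\eta2\cdot\frac{H(G)}{\|G\|}\ge\frac{\eta\sqrt n}{16}.$$
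As $G/\|G\|$ is uniform on the sphere, Part 1 follows.

\subsection{Upper bound}

If $m>n/4$, the identity works, so let $m\le n/4$. As in~\cite{dmw}, we sparsify the direction at random while preserving its mean. Among the $2m$ coordinates of $\theta$ of smallest absolute value, set a uniformly random half to zero and double the other half. The resulting vector $\tilde\theta$ is $k$-sparse, and $\E[\tilde\theta\mid\theta]=\theta$.

Write $\theta=G/\|G\|$, and let $G_*$ be the $2m$th smallest of the $|G_i|$. Since $\theta$ and $\|G\|$ are independent, $\E\|\tilde\theta\|^2\le1+2m\,\E G_*^2/n$. Each $|G_i|$ is stochastically dominated by $\sqrt{\pi/2}$ times a standard exponential variable. The $2m$th smallest of $n$ independent standard exponentials is a sum of $2m$ exponentials with means at most $2/n$. Hence $\E G_*^2=O(\delta^2)$ and $\E\|\tilde\theta\|\le1+O(\delta^3)$.

Let $R$ be a uniformly random rotation independent of $(\theta,\tilde\theta)$, and let $w=\E h_P(\theta)\in[0,\sqrt n]$. Since $R^T\tilde\theta\in\Sigma_k(R)$, Jensen's inequality and rotation invariance give
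$$\E\,h_{P_R^k}(R^T\theta)\le\E\,h_{P_R^k}(R^T\tilde\theta)=\E\,h_P(R^T\tilde\theta)=w\,\E\|\tilde\theta\|\le w+O(\delta^3\sqrt n).$$
Given $R$, the vector $R^T\theta$ is uniform on the sphere. So some rotation has expected gap $O(\delta^3\sqrt n)=O(m^3/n^{5/2})$. This proves Part 2 and completes the proof of Theorem~\ref{thm:dir}.

\appendix
\section*{Appendix A}

\begin{proof}[Proof of Lemma~\ref{lem:facet}]
Write $\A=\Sigma_k(A,\D)$. Since $0\in\A$, we have $\|g\|_1\ge\Delta$. We show that the point
$$p=y+\frac{\sigma\Delta}{4\|g\|_1}\sgn(g)$$
belongs to $P[\A]$.

Take $a\in\A$ and write $a=\lambda g+v$, where $\lambda$ minimizes $\|a-\lambda g\|_1$. Then $v$ is $g$-reduced. Moreover $\|v\|_1\ge|\lambda|\Delta$, because $a/\lambda\in\A$ when $\lambda\ne0$. With $x$ from condition 2,
$$h_P(a)-ay\ge a(x-y)\ge\sigma\|v\|_1-|\lambda|\epsilon\ge\frac\sigma2\|v\|_1.$$
On the other hand, $\|a\|_1\le|\lambda|\,\|g\|_1+\|v\|_1\le2\|g\|_1\|v\|_1/\Delta$, so $a(p-y)\le\frac\sigma2\|v\|_1$. Thus $ap\le h_P(a)$, and $p\in P_A^{k,\D}$ by \eqref{eq:contain}.

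By condition 1, $gp-h_P(g)\ge\sigma\Delta/4-\epsilon\ge\sigma\Delta/8$. Dividing by $\|g\|$ gives the lemma.
\end{proof}

\end{document}
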